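# Peer Fairness: When Group Fairness Survives Monotone Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mossé [16] showed that multiplicative metric fairness composes, with losses that add under AND and combine by maximum under OR, and that it limits the ratio between two groups' geometric mean acceptance probabilities. Group fairness alone does not compose. We determine what must be added to it, for finite populations and monotone rules applied to independent, possibly repeated, calls to classifiers and lotteries. The answer is *peer fairness*, which compares each individual with a distribution of peers and can be arbitrarily weaker than multiplicative metric fairness.

For classifiers with positive acceptance probabilities, the worst log-ratio of geometric means over all compositions, per unit of width, is exactly the value of a polynomial-size linear program that assigns peers. For statistical parity and any number of arbitrary classifiers, a second program determines the worst disparity at width $w$, up to an additive $\gamma$ and a factor $\gamma^{-1}\mathrm{polylog}(nw/\gamma)$ in the width, for groups of size $n$. Finally, on positive classifiers, the fairness criteria that obey the AND and OR laws, vanish on lotteries, and meet two regularity conditions are exactly the forms of peer fairness.

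**2012 ACM Subject Classification** Mathematics of computing → Probability and statistics

**Keywords and phrases** algorithmic fairness, group fairness, fairness under composition, weak optimal transport

## 1 Introduction

A *classifier* $C$ receives an individual $u$ from a finite set $\mathcal U$ and accepts with probability $p_C(u)$. A job applicant meets many classifiers: she must pass every screening step at some firm, and any one firm will do. Since these steps are designed separately, we would like a test that applies to each step alone and certifies the whole system.

One such test was defined by Dwork, Hardt, Pitassi, Reingold, & Zemel [6] and isolated in the following form by Mossé [16].

▶ **Definition 1** (Multiplicative metric fairness). *Given a metric $d$ on $\mathcal U$, call $C$ multiplicative metric fair if $p_C(u)\le e^{d(u,v)}p_C(v)$ for all $u,v$.*

Mossé proved that the metrics add under AND and combine by maximum under OR, and that this condition also limits disparities between groups. But it constrains every pair of individuals. We ask how much of it is needed to keep a system fair to groups, and which other notions of fairness compose equally well.

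### Group fairness

Fix nonempty groups $A,B\subseteq\mathcal U$. Call $C$ *positive* if $p_C(u)>0$ for every $u$.

▶ **Definition 2** (Gaps). *The parity gap of $C$ and, for positive $C$, its geometric gap are*

$$\mathrm{gap}_\Sigma(C)=\mathbb E_{u\in A}\,p_C(u)-\mathbb E_{v\in B}\,p_C(v),$$

$$\mathrm{gap}_\Pi(C)=\mathbb E_{u\in A}\ln p_C(u)-\mathbb E_{v\in B}\ln p_C(v).$$

A bound on the second is the *geometric metric fairness* of [16]. Exchanging $A$ and $B$ gives two-sided guarantees. Restricting both groups to a stratum of similarly qualified individuals gives conditional parity, including equal opportunity and equalized odds.

Composition can create either gap from nothing.

▶ **Example 3** (Two fair firms). Each group has two members. Firm 1 accepts the members of each group with probabilities $(1,\epsilon)$. Firm 2 uses $(\epsilon,1)$ in $A$ and $(1,\epsilon)$ in $B$. At each firm, the groups have identical distributions of acceptance probabilities. The probabilities of at least one offer are $(1,1)$ in $A$ and $(1,2\epsilon-\epsilon^2)$ in $B$. As $\epsilon\to0$, the parity gap tends to $1/2$ and the geometric gap to infinity.

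The following notion lies between individual and group fairness. Write $\ln^+t=\max(\ln t,0)$.

▶ **Definition 4** (Peer fairness). *For positive $C$, the advantage of $u$ over a distribution $\mu$ on $\mathcal U$ is*

$$\delta_C(u,\mu)=\mathbb E_{v\sim\mu}\ln^+\frac{p_C(u)}{p_C(v)}.$$

*A peer system $\mathcal P$ is a set of triples $(u,\mu,\rho)$ with tolerances $\rho\ge0$. The classifier $C$ is peer fair at level $b\ge0$ if $\delta_C(u,\mu)\le b\rho$ for every triple in $\mathcal P$. Let $D_{\mathcal P}(C)$ be the least such $b$, or $\infty$ if there is none.*

In words, we cap the peers' acceptance probabilities at $p_C(u)$, take their geometric mean, and let $p_C(u)$ exceed it by a factor of at most $e^{b\rho}$. These constraints are convex in $\ln p_C$. Definition 1 is the case in which every $\mu$ is a point mass. Spreading out the peers makes room for mistakes.

▶ **Example 5** (Occasional mistreatment). Take a positive classifier that is multiplicative metric fair for $d$. Lower its acceptance probabilities by factors of at most $e^L$ on an error set $E$. The resulting classifier satisfies

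$$\delta_C(u,\mu)\le \mathbb E_{v\sim\mu}\,d(u,v)+L\,\mu(E).$$

We will see that an OR of any number of such classifiers pays only for the largest $\mu(E)$, even when their error sets together cover the population.

### Fairness under functional composition

A *lottery* accepts everyone with the same positive probability.

▶ **Definition 6** (Composition). *A composition $F$ of $C_1,\dots,C_k$ makes finitely many independent calls, each to some $C_i$ or to a lottery, and applies a nonconstant monotone Boolean function to the results. A classifier may be called repeatedly, with fresh randomness. A minterm is a minimal set of calls whose acceptance forces $F$ to accept.*

*Given budgets $b_i\ge0$, charge $b_i$ for a call to $C_i$ and nothing for a lottery. Then $\mathrm{cost}(F)$ is the largest total charge of a minterm. The width of $F$ is its cost when every $b_i=1$.*

In an AND/OR formula, costs add at AND gates and combine by maximum at OR gates, as in [16]. A market in which each firm has $w$ screening steps has width $w$, however many firms there are. We can demand the same laws of an arbitrary measure of unfairness.

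▶ **Definition 7** (Composable criteria). *A criterion $D$ assigns to each positive classifier $C$ a value in $[0,\infty]$ that depends only on $p_C$. It is composable if it vanishes on lotteries and, for independent calls,*

$$D(C\wedge C')\le D(C)+D(C'),\qquad D(C\vee C')\le\max\{D(C),D(C')\}.$$

*It is regular if $D(C\wedge C)=2D(C)$ for two independent calls to any $C$, and each set $\{p_C:D(C)\le b\}$ is closed in $(0,1]^{\mathcal U}$.*

### Our results

A *peer assignment* is a family $(\mu_u)_{u\in A}$ of distributions on $B$ whose average is uniform on $B$. Write $p_i=p_{C_i}$ and

$$s_i(u,v)=\max\{0,\,1-p_i(v)/p_i(u)\},$$

with $s_i(u,v)=0$ when $p_i(u)=0$.

▶ **Definition 8** (Peer distances). *For positive classifiers and positive budgets, let*

$$\mathsf{PD}_\Pi(A,B)=\min_\mu\ \mathbb E_{u\in A}\max_i\frac{\delta_{C_i}(u,\mu_u)}{b_i}.$$

*For arbitrary classifiers and $w\ge1$, let*

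$$\mathsf{PD}_\Sigma^w(A,B)=\min_{\mu,\nu}\ \mathbb E_{u\in A}\Big[1-|\nu_u|+w\max_i\sum_{v\in B}\nu_u(v)s_i(u,v)\Big].$$

*Here $\mu$ ranges over peer assignments, $0\le\nu_u\le\mu_u$, and $|\nu_u|$ is the total mass of $\nu_u$.*

The second distance lets $u$ disregard some peers at a price equal to their mass. Introducing a variable for each maximum turns both definitions into linear programs of size polynomial in $|A|$, $|B|$, and $k$.

▶ **Theorem 9** (Groups: geometric means). *For positive classifiers $C_1,\dots,C_k$ with positive budgets,*

$$\sup_F\frac{\mathrm{gap}_\Pi(F)}{\mathrm{cost}(F)}=\mathsf{PD}_\Pi(A,B),$$

*where $F$ ranges over all compositions of positive cost. The supremum is the same over AND/OR formulas of depth four.*

▶ **Theorem 10** (Groups: parity). *For arbitrary classifiers $C_1,\dots,C_k$, let $\Delta_w$ be the supremum of $\mathrm{gap}_\Sigma(F)$ over compositions of width at most $w$. For all $w\ge1$ and $0<\gamma\le1$,*

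$$\Delta_w\le\mathsf{PD}^w_\Sigma(A,B)\le\Delta_W+\gamma,\qquad W=O\Big(\frac w\gamma\ln^3\frac{2w|A|}{\gamma}\Big),$$

*with an absolute implied constant. For deterministic classifiers, $W=\lceil(3w/\gamma)\ln(3|A|/\gamma)\rceil$ suffices. Even for them, a factor of order $\ln|A|$ is necessary.*

So one linear program audits all compositions at once. It returns either peers that certify fairness or, through its dual, a recipe for an unfair composition.

▶ **Theorem 11** (Functions).

1. *If positive classifiers $C_i$ are peer fair at levels $b_i$ for a common peer system, then every composition $F$ is peer fair at level $\mathrm{cost}(F)$.*
2. *A criterion is composable and regular if and only if it equals $D_{\mathcal P}$ for some peer system $\mathcal P$.*

Definition 7 mentions neither peers nor means. Part 2 shows that its conditions force both, and force the mean to be geometric. We can also identify the weakest composable criteria that protect groups, without assuming regularity.

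▶ **Corollary 12** (Group criteria). *Let $D$ be composable. Say that it controls a gap if that gap is at most $D(C)$ for every positive $C$.*

1. *$D$ controls the geometric gap if and only if $D\ge D_{\mathcal P}$ for some $\mathcal P=\{(u,\mu_u,\rho_u):u\in A\}$, where $\mu$ is a peer assignment and $\mathbb E_{u\in A}\rho_u\le1$.*
2. *Suppose $A$ and $B$ are disjoint. Among composable criteria that control the geometric gap and are invariant under relabeling individuals within each group, the pointwise smallest is*
$$D^*(C)=\mathbb E_{v\in B}\ln^+\frac{\max_{u\in A}p_C(u)}{p_C(v)}.$$
3. *If $D$ is regular, it controls the geometric gap if and only if it controls the parity gap.*

By part 2, a composable criterion that controls the geometric gap using only anonymous statistics must measure $B$ against the best-treated member of $A$.

Our fairness guarantees apply in particular when each classifier is called once. The converses use repeated calls, and for randomized classifiers the unfair compositions we build can have size exponential in their width. This does not affect the conclusions about criteria, because a criterion that approves a classifier also approves its independent copies.

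After discussing related work (§1.1) and notation (§1.2), we prove Theorems 9 and 10 in §2, and Theorem 11 and Corollary 12 in §3.

### 1.1 Related work

Chouldechova & Roth [5] pose the problem of finding fairness definitions that behave well under composition. The two papers closest to ours are those of Dwork & Ilvento [7], who introduced functional composition and showed that group fairness can fail under it, and Mossé [16], whose theorems combine into a sufficient condition for it to survive (Proposition 13). Pipelines are studied in [4, 8]. Gradwohl, Shapira, & Tennenholtz [10] quantify the loss of equal opportunity between competing classifiers in terms of their correlation. We know of no earlier condition that is both necessary and sufficient for approximate group fairness to survive all monotone compositions.

Other relaxations of metric fairness average over pairs of individuals [11, 17]. Comparisons with neighbors [13] or with transported counterparts [3] have been used to detect discrimination by a single classifier. Peer fairness differs in fixing the advantaged individual and averaging a one-sided logarithmic loss over the others.

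Several of our tools come from elsewhere. The peer distances are *weak transport* costs, a type introduced by Marton [14] and given a general duality theory by Gozlan, Roberto, Samson, & Tetali [9]. Our contribution is to match the dual solutions with compositions of classifiers. For deterministic classifiers, the dual weights are fractional certificates in the sense of Aaronson [1], and we round them as one rounds a fractional cover [12]. Amplification by AND and OR goes back to Moore & Shannon [15] and Valiant [18]. The separation argument in §3.1 parallels the representation of convex monotone homogeneous maps by stochastic matrices [2].

### 1.2 Notation

Expectations over sets are uniform. For positive classifiers, put $\ell_i(u,v)=\ln^+(p_i(u)/p_i(v))$. An OR of independent calls with acceptance probabilities $q_j$ satisfies

$$\tfrac12\min\Big(1,\sum_jq_j\Big)\le1-e^{-\sum_jq_j}\le1-\prod_j(1-q_j)\le\min\Big(1,\sum_jq_j\Big).\tag{1}$$

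We use the minimax theorem for functions on a product of two polytopes that are affine in each argument. We also use duality for the transportation problem: for every $c:A\times B\to\mathbb R$,

$$\min_\mu\mathbb E_{u\in A}\mathbb E_{v\sim\mu_u}c(u,v)=\max\big\{\mathbb E_A\alpha-\mathbb E_B\beta:\ \alpha(u)-\beta(v)\le c(u,v)\text{ for all }u,v\big\}.\tag{2}$$

When $c$ is a metric $d$, this value is the earth-mover's distance $\mathsf{EMD}_d(A,B)$.

## 2 Treatment of groups

Theorems 9 and 10 of [16] together give the following bound.

▶ **Proposition 13** (Mossé [16]). *If positive classifiers are all multiplicative metric fair for $d$, then an AND/OR formula $F$ of width $w$ in these classifiers has $\mathrm{gap}_\Pi(F)\le w\,\mathsf{EMD}_d(A,B)$.*

With unit budgets, $\mathsf{PD}_\Pi\le\mathsf{EMD}_d$, so our Theorem 9 recovers this bound. The two distances differ in the order of operations. A metric must account for the worst classifier for each pair, whereas the peer distance averages over peers before choosing the worst classifier. The difference can be arbitrarily large.

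▶ **Example 14** (Fair under composition, with no good metric). Let $A,B$ be disjoint groups of size $n\ge2$. For each $(u,v)\in A\times B$, take a classifier that accepts $u$ and $v$ with probability $e^{-\sqrt n}/2$ and everyone else with probability $1/2$. Any metric for which all these classifiers are fair has $d(u,v)\ge\sqrt n$ throughout $A\times B$, so $\mathsf{EMD}_d\ge\sqrt n$. With unit budgets, uniform peers give $\mathsf{PD}_\Pi\le1/\sqrt n$ in both directions.

Our upper bounds rest on the next lemma. Its essential feature is that the weights do not depend on $v$.

▶ **Lemma 15.** *For every composition $F$ and individual $u$, there are weights $a_i(u)\ge0$ such that $\sum_ia_i(u)b_i\le\mathrm{cost}(F)$ for every choice of budgets and, for every $v$,*

$$p_F(u)-p_F(v)\le\sum_ia_i(u)s_i(u,v).\tag{3}$$

*If the classifiers are positive, then also*

$$\ln^+\frac{p_F(u)}{p_F(v)}\le\sum_ia_i(u)\ell_i(u,v).\tag{4}$$

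**Proof.** If $p_F(u)=0$, take all weights to be zero. This case does not arise for positive classifiers.

Otherwise, let $q_j(x)$ be the probability that call $j$ accepts $x$. Draw independent uniform $\xi_j\in[0,1]$, and let call $j$ accept $x$ when $\xi_j<q_j(x)$. Let $Y$ be the set of calls that accept $u$. For each value of $Y$ on which $F$ accepts, fix a minterm $S(Y)\subseteq Y$.

Let $a_i(u)$ be the expected number of calls to $C_i$ in $S(Y)$, given that $F$ accepts $u$. Then $\sum_ia_i(u)b_i$ is an average of minterm charges, so it is at most $\mathrm{cost}(F)$.

Given $Y$, the calls $j\in Y$ accept $v$ independently, with probabilities $r_j=\min(1,q_j(v)/q_j(u))$. If every call in $S(Y)$ accepts $v$, so does $F$. Hence

$$\frac{p_F(v)}{p_F(u)}\ge\mathbb E\Big[\prod_{j\in S(Y)}r_j\ \Big|\ F\text{ accepts }u\Big].$$

For a lottery $r_j=1$, and for a call to $C_i$ we have $r_j=1-s_i(u,v)$. The inequalities $\prod r_j\ge1-\sum(1-r_j)$ and $p_F(u)\le1$ give (3).

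For positive classifiers, a call to $C_i$ has $r_j=e^{-\ell_i(u,v)}$. By Jensen's inequality, the expectation above is at least $\exp(-\sum_ia_i(u)\ell_i(u,v))$. Since the sum is nonnegative, (4) follows. ◀

Our lower bounds use a formula that magnifies disadvantages relative to $u$ while ignoring advantages. Given $p_i(u)>0$, an integer $m\ge1$, and $\lambda\ge1$, let $G(i,u,m,\lambda)$ be the OR of $R=\lceil\lambda p_i(u)^{-m}\rceil$ separate ANDs, each of $m$ calls to $C_i$.

▶ **Lemma 16.** *The formula $G=G(i,u,m,\lambda)$ has cost $mb_i$. For every $v$, writing $r=p_i(v)/p_i(u)$,*

$$1-e^{-\lambda r^m}\le p_G(v)\le\min\big(1,(\lambda+1)r^m\big).$$

*If $\lambda=1$ and $C_i$ is positive, then $p_G(v)$ is within a factor of $2$ of $e^{-m\ell_i(u,v)}$.*

**Proof.** Each minterm consists of $m$ calls to $C_i$. The acceptance probabilities of the $R$ conjunctions sum to $Rp_i(u)^mr^m$, and $\lambda\le Rp_i(u)^m\le\lambda+1$. Now apply (1), noting that $\min(1,r^m)=e^{-m\ell_i(u,v)}$. ◀

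### 2.1 Geometric metric fairness under composition

**Proof of Theorem 9.** We begin with the upper bound. For any peer assignment $\mu$, inequality (4) gives

$$\begin{aligned}\mathrm{gap}_\Pi(F)&=\mathbb E_{u\in A}\mathbb E_{v\sim\mu_u}\ln\frac{p_F(u)}{p_F(v)}\\&\le\mathbb E_{u\in A}\sum_ia_i(u)\,\delta_{C_i}(u,\mu_u)\\&\le\mathrm{cost}(F)\cdot\mathbb E_{u\in A}\max_i\frac{\delta_{C_i}(u,\mu_u)}{b_i}.\end{aligned}$$

Minimizing over $\mu$ proves the bound.

For the lower bound, let each $a(u)$, for $u\in A$, now range over the polytope $\{a\ge0:\sum_ia_ib_i=1\}$. For $x\in\mathcal U$, put $c_a(u,x)=\sum_ia_i(u)\ell_i(u,x)$. Then

$$\mathsf{PD}_\Pi(A,B)=\min_\mu\max_a\ \mathbb E_{u\in A}\mathbb E_{v\sim\mu_u}c_a(u,v).$$

Exchange the minimum and maximum, and fix an optimal $a$. By (2), there are $\alpha,\beta$ with

$$\alpha(u)-\beta(v)\le c_a(u,v),\qquad\mathbb E_A\alpha-\mathbb E_B\beta=\mathsf{PD}_\Pi(A,B).$$

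Subtracting a constant from both, assume $\alpha\le0$. Define

$$h(x)=\max_{u\in A}\big(\alpha(u)-c_a(u,x)\big).$$

Since $c_a(u,u)=0$, we have $h\ge\alpha$ on $A$. The dual constraints give $h\le\beta$ on $B$. Thus $\mathbb E_Ah-\mathbb E_Bh\ge\mathsf{PD}_\Pi(A,B)$.

It remains to realize $h$ by formulas. For an integer $M\ge1$, let $Z_u$ be a lottery with probability $e^{M\alpha(u)}$, and set

$$F_M=\bigvee_{u\in A}\Big(Z_u\wedge\bigwedge_{i:\,a_i(u)>0}G\big(i,u,\lceil Ma_i(u)\rceil,1\big)\Big).$$

This formula has depth four, and its cost lies between $M$ and $M+\sum_ib_i$. By Lemma 16, the branch indexed by $u$ accepts $x$ with log-probability

$$M\big(\alpha(u)-c_a(u,x)\big)+O(1),$$

where the error is bounded independently of $M$. The top OR accepts with probability between the largest branch probability and $|A|$ times that value. Therefore $\ln p_{F_M}(x)=Mh(x)+O(1)$, and

$$\lim_{M\to\infty}\frac{\mathrm{gap}_\Pi(F_M)}{\mathrm{cost}(F_M)}=\mathbb E_Ah-\mathbb E_Bh\ge\mathsf{PD}_\Pi(A,B).\qquad ◀$$

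### 2.2 Parity under composition

The parity gap is at most $1$, so we cannot normalize by the width and let it tend to infinity. Instead we round the dual solution at a finite width. The difficulty is that $v$ may fall far behind $u$ on a few classifiers or slightly behind on many. The next lemma handles all such scales with one test.

▶ **Lemma 17.** *Fix an individual $u$, a distribution $a$ on $\{1,\dots,k\}$, and $0<\epsilon,\theta\le1/3$. There is a random AND/OR formula $T$, always of width $O(\epsilon^{-1}\ln^3(1/(\epsilon\theta)))$, such that:*

- *$T$ accepts $u$ with probability at least $1-\theta$;*
- *$T$ accepts each $v$ satisfying $\mathbb E_{i\sim a}s_i(u,v)\ge\epsilon$ with probability at most $\theta$.*

*These probabilities include the choice of $T$. For deterministic classifiers, width $\lceil\epsilon^{-1}\ln(1/\theta)\rceil$ suffices.*

**Proof.** Let $L=\ln(1/\theta)>1$ and $J=\lceil\log_2(2/\epsilon)\rceil$. For $1\le j\le J$, set

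$$N_j=\Big\lceil\frac{2^{2-j}L}{\epsilon}\Big\rceil,\qquad N=\sum_jN_j,\qquad\lambda=\ln\frac N\theta,\qquad m_j=\lceil2^j\ln(2\lambda+2)\rceil.$$

For each $j$, independently draw $N_j$ indices $i\sim a$. For each drawn index form the test $G(i,u,m_j,\lambda)$, or the lottery that always accepts if $p_i(u)=0$. Let $T$ be the AND of all $N$ tests.

By Lemma 16, each test rejects $u$ with probability at most $e^{-\lambda}=\theta/N$. This proves the first claim.

Now fix $v$ as in the second claim, and put $q_j=\Pr_{i\sim a}[s_i(u,v)\ge2^{-j}]$. Every $s\in[0,1]$ satisfies

$$s\le2^{-J}+\sum_{j=1}^J2^{-j}\,\mathbf 1[s\ge2^{-j}].$$

Taking expectations and using $2^{-J}\le\epsilon/2$ gives $\sum_j2^{-j}q_j\ge\epsilon/2$. If $s_i(u,v)\ge2^{-j}$, then $p_i(u)>0$, and Lemma 16 shows that $G(i,u,m_j,\lambda)$ accepts $v$ with probability at most

$$(\lambda+1)(1-2^{-j})^{m_j}\le\tfrac12.$$

The tests are independent, so

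$$\Pr[T\text{ accepts }v]\le\prod_j(1-q_j/2)^{N_j}\le\exp\Big(-\frac{2L}{\epsilon}\sum_j2^{-j}q_j\Big)\le\theta.$$

To bound the width, note that $2^J\le4/\epsilon$. The quantities rounded up in $N_j$ and $m_j$ are therefore at least $1$, and rounding at most doubles them. Hence

$$\sum_jN_jm_j\le\frac{16JL\ln(2\lambda+2)}{\epsilon},\qquad N\le\frac{8L}\epsilon.$$

Each of $J$, $L$, and $\ln(2\lambda+2)$ is $O(\ln(1/(\epsilon\theta)))$, as required.

For deterministic classifiers, draw $\lceil L/\epsilon\rceil$ indices from $a$. Take the AND of the drawn classifiers that accept $u$, or the lottery that always accepts if there are none. This formula accepts $u$. Each draw causes it to reject $v$ with probability at least $\epsilon$, so it accepts $v$ with probability at most $e^{-L}=\theta$. ◀

**Proof of Theorem 10.** Write $\Lambda=\mathsf{PD}^w_\Sigma(A,B)$.

*The first inequality.* Let $F$ have width at most $w$, and let $(\mu,\nu)$ be feasible. In the identity

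$$\mathrm{gap}_\Sigma(F)=\mathbb E_{u\in A}\sum_v\mu_u(v)\big(p_F(u)-p_F(v)\big),$$

split $\mu_u$ into $\nu_u$ and $\mu_u-\nu_u$. Bound the difference of probabilities by (3) on the first part and by $1$ on the second. Since $\sum_ia_i(u)\le w$, the result is at most the objective defining $\Lambda$.

*The second inequality.* Write the maximum over $i$ in Definition 8 as a maximum over distributions $a(u)$ on $\{1,\dots,k\}$. Apply the minimax theorem, fix an optimal $a$, and put

$$\sigma(u,v)=w\,\mathbb E_{i\sim a(u)}s_i(u,v).$$

For fixed $\mu$, an optimal $\nu$ keeps exactly the pairs with $\sigma(u,v)\le1$. So

$$\Lambda=\min_\mu\mathbb E_{u\in A}\mathbb E_{v\sim\mu_u}\min(1,\sigma(u,v)).$$

By (2), there are $\alpha,\beta$ with $\alpha(u)-\beta(v)\le\min(1,\sigma(u,v))$ and $\mathbb E_A\alpha-\mathbb E_B\beta=\Lambda$. Since $\max\alpha-\min\beta\le1$, we can shift both so that $\alpha\le1$ and $\beta\ge0$. Replacing $\alpha$ by $\max(\alpha,0)$ and $\beta$ by $\min(\beta,1)$ preserves the constraints and does not lower the objective. Both functions now take values in $[0,1]$.

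Let $\eta=\gamma/3$. Then

$$\int_0^1\Big(\Pr_{u\in A}[\alpha(u)>t+\eta]-\Pr_{v\in B}[\beta(v)>t]\Big)\,dt\ge\Lambda-\eta.$$

Choose $t$ at which the integrand is at least $\Lambda-\eta$, and let

$$A'=\{u\in A:\alpha(u)>t+\eta\},\qquad B'=\{v\in B:\beta(v)\le t\}.$$

If $A'$ is empty, then $\Lambda\le\eta$, and we are done because a lottery has gap $0$. Otherwise, note that every $u\in A'$ and $v\in B'$ satisfy $\mathbb E_{i\sim a(u)}s_i(u,v)\ge\eta/w$.

For each $u\in A'$, take $T_u$ from Lemma 17 with $\epsilon=\eta/w$ and $\theta=\eta/|A|$. The formula $F=\bigvee_{u\in A'}T_u$ has width at most $W$. It accepts each member of $A'$ with probability at least $1-\eta$ and each member of $B'$ with probability at most $\eta$. Averaging over the choice of $F$,

$$\mathbb E\,\mathrm{gap}_\Sigma(F)\ge\frac{|A'|}{|A|}-\frac{|B\setminus B'|}{|B|}-2\eta\ge\Lambda-\gamma.$$

Some choice of $F$ does at least this well.

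*Necessity of the logarithm.* Let $|A|=n$. Give each $u\in A$ a block of $2n$ deterministic classifiers that accept $u$ and no other member of $A$. Let $B$ contain one new individual for each pattern of outcomes with exactly $n$ acceptances in every block.

For every $v\in B$, the average of $s_i(u,v)$ over the block of $u$ is $1/2$. Hence $\mathsf{PD}^2_\Sigma(A,B)\ge1$.

Now take a composition of width $W\le\frac12\log_3n$ and fix the outcomes of its lotteries. Suppose it accepts a fraction $x$ of $A$. For each accepted $u$, some set of at most $W$ classifiers in the block of $u$ forces acceptance. A uniform $v\in B$ passes all of them with probability at least $3^{-W}\ge n^{-1/2}$, because $(n-j)/(2n-j)\ge1/3$ for $j\le n/2$. These events are independent across blocks.

The gap is therefore at most $x-1+e^{-x\sqrt n}$. This function is convex in $x$, so on $[0,1]$ it is at most $e^{-\sqrt n}$. Averaging over the lotteries gives $\Delta_W\le e^{-\sqrt n}$. ◀

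## 3 Functional composition

### 3.1 Peer fairness under functional composition

The composition laws for peer fairness follow from Lemma 15. For the converse we pass to log-probabilities. There AND becomes addition, and limits of large ORs produce maxima and truncations. These operations determine the shape of the set of fair classifiers.

**Proof of Theorem 11.** For part 1, fix $(u,\mu,\rho)\in\mathcal P$ and average (4) over $v\sim\mu$:

$$\delta_F(u,\mu)\le\sum_ia_i(u)\,\delta_{C_i}(u,\mu)\le\rho\sum_ia_i(u)b_i\le\rho\cdot\mathrm{cost}(F).$$

In particular, $D_{\mathcal P}$ is composable. It is regular because $\delta_{C\wedge C}=2\delta_C$ and $\delta_C(u,\mu)$ is continuous in $p_C$.

Conversely, let $D$ be composable and regular. Regard it as a function of $x=\ln p_C\in(-\infty,0]^{\mathcal U}$. Maxima and minima of vectors below are taken coordinatewise.

*Homogeneity.* We have $D(x+y)\le D(x)+D(y)$ and $D(2x)=2D(x)$. Thus $D(tx)\le tD(x)$ for positive dyadic rationals $t$. Approximating from below and using closedness extends this to all $t>0$. Applying the same inequality with $1/t$ gives $D(tx)=tD(x)$.

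*Maxima and truncations.* For $c\ge0$, we claim that

$$D(\max(x,y))\le\max\{D(x),D(y)\},\qquad D(\min(x+c,0))\le D(x).\tag{5}$$

For the first inequality, take the OR of classifiers with acceptance probabilities $e^{mx}$ and $e^{my}$. Let $z_m$ be $1/m$ times its vector of log-probabilities. Homogeneity and the OR law give $D(z_m)\le\max\{D(x),D(y)\}$. By (1), $z_m\to\max(x,y)$ as $m\to\infty$, so closedness gives the claim. For the second, apply the same argument to the OR of $\lceil e^{mc}\rceil$ calls with acceptance probabilities $e^{mx}$.

*Translations.* Conjunction with a lottery gives $D(x-c)\le D(x)$ for $c\ge0$. The second inequality in (5), applied to $x-c$, gives the reverse. So $D$ extends uniquely to a function on $\mathbb R^{\mathcal U}$ that is unchanged by adding constants. By the preceding steps, the set

$$K=\{x\in\mathbb R^{\mathcal U}:D(x)\le1\}$$

is closed and convex, contains $0$, and is preserved by adding constants, taking maxima, and taking the minimum with a constant.

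*Separation.* Write $\delta_x(u,\mu)=\mathbb E_{v\sim\mu}\max(x(u)-x(v),0)$. Let $\mathcal P$ consist of all triples $(u,\mu,\rho)$ such that $\delta_x(u,\mu)\le\rho$ for every $x\in K$. We show that every $z\notin K$ violates one of these constraints.

For $u\in\mathcal U$, let $H_u=\{y:y(u)=0\}$, and consider the convex set

$$K_u=\{y\in H_u:\ y\ge x\text{ for some }x\in K\cap H_u\}.$$

Suppose that $z-z(u)$ lies in the closure of $K_u$ for every $u$. Then for each $\epsilon>0$ and each $u$, there is $x^u\in K$ with $x^u(u)=z(u)$ and $x^u\le z+\epsilon$. The vector $\max_ux^u$ belongs to $K$ and lies between $z$ and $z+\epsilon$. As $K$ is closed, this contradicts $z\notin K$.

So for some $u$, a nonzero linear functional on $H_u$ is strictly smaller at $z-z(u)$ than its infimum over $K_u$. Its coefficients are nonnegative, because $K_u$ is upward closed in $H_u$. Normalize them to a distribution $\mu$ on $\mathcal U\setminus\{u\}$. Then

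$$\mathbb E_{v\sim\mu}[z(u)-z(v)]>\rho,\qquad\text{where }\rho=\sup_{x\in K}\mathbb E_{v\sim\mu}[x(u)-x(v)]\ge0.$$

For $x\in K$, the truncation $\min(x,x(u))$ also lies in $K$. Substituting it into the supremum shows that $\delta_x(u,\mu)\le\rho$. Thus $(u,\mu,\rho)\in\mathcal P$, while $\delta_z(u,\mu)>\rho$.

We have shown that $D(x)\le1$ exactly when $D_{\mathcal P}(x)\le1$. Both functions are positively homogeneous, so they are equal. ◀

### 3.2 Group criteria under functional composition

Theorem 9 finds peers for a finite list of classifiers. Compactness yields one assignment that serves every classifier a criterion approves.

**Proof of Corollary 12.** For part 1, first suppose that $D\ge D_{\mathcal P}$ with $\mathcal P$ as stated. If $D(C)$ is finite, then

$$\mathrm{gap}_\Pi(C)\le\mathbb E_{u\in A}\,\delta_C(u,\mu_u)\le D(C)\,\mathbb E_{u\in A}\rho_u\le D(C).\tag{6}$$

Conversely, suppose that $D$ controls the geometric gap. The pairs $(\mu,\rho)$, where $\mu$ is a peer assignment, $\rho\ge0$, and $\mathbb E_{u\in A}\rho_u\le1$, form a compact set. Each positive $C$ and real $b>D(C)$ determine a closed subset through the linear constraints

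$$\delta_C(u,\mu_u)\le b\rho_u\qquad\text{for all }u\in A.\tag{7}$$

Take finitely many such pairs $(C_i,b_i)$. By composability and induction, every AND/OR formula $F$ in the $C_i$ and lotteries satisfies

$$\mathrm{gap}_\Pi(F)\le D(F)\le\mathrm{cost}(F).$$

Theorem 9 gives $\mathsf{PD}_\Pi(A,B)\le1$. An optimal $\mu$, with $\rho_u=\max_i\delta_{C_i}(u,\mu_u)/b_i$, satisfies all the chosen constraints. By compactness, some $(\mu,\rho)$ satisfies every instance of (7). Letting $b$ decrease to $D(C)$ gives $D_{\mathcal P}\le D$.

For part 2, suppose also that $D$ is invariant under relabeling within each group. The solutions of (7) then form a nonempty convex set that is preserved by permutations of $A$ and of $B$. Averaging a solution over these permutations makes every $\mu_u$ uniform on $B$ and makes $\rho$ a constant of at most $1$. Hence $D\ge D^*$.

The criterion $D^*$ itself equals $D_{\mathcal P}$ for uniform peers and $\rho=1$. It is invariant under relabeling, composable by Theorem 11, and controls the geometric gap by (6).

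For part 3, let $D$ be regular and control the parity gap. Apply this hypothesis to the classifier with acceptance probabilities $p_C^t$. By homogeneity,

$$\mathbb E_{u\in A}\frac{p_C(u)^t-1}{t}-\mathbb E_{v\in B}\frac{p_C(v)^t-1}{t}\le D(C).$$

As $t\to0$, the left side tends to $\mathrm{gap}_\Pi(C)$.

If instead $D$ controls the geometric gap, take the peers from part 1. Since $p-q\le\ln^+(p/q)$ for $p,q\in(0,1]$, we have $\mathrm{gap}_\Sigma(C)\le\mathbb E_{u\in A}\,\delta_C(u,\mu_u)$. By (6), this is at most $D(C)$. ◀
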